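# Merit or Lottery: A Phase Transition in Fairness for Top Social Media Influencers

Claude

*Autonomous unpublished manuscript*

**Abstract.** On many platforms, a recommender system that favours popular accounts decides which content creators (CCs) users get to see. In the quality-based model of such platforms, uniform recommendations give the $i$-th best CC an expected share $1/i$ of the users. This Zipf's law has been read as a sign of meritocracy. We ask when the realized outcome is meritocratic too. CCs are recommended with probability proportional to $(1+\text{followers})^\alpha$ for a fixed $\alpha\ge0$. We study any fixed number of top CCs, with $n\to\infty$ CCs and $n\le m\le n^{O(1)}$ users, and prove that linear preferential attachment is critical. The top CCs are ranked fairly with high probability (a) always, if $\alpha<1$, and (b) exactly when $m/n\to\infty$, if $\alpha=1$. For $\alpha>1$, they are ranked fairly if $m\ge n^{\min(2\alpha-1,3)+\delta}$ for some $\delta>0$. However, below a smaller explicit power of $n$, which is still superlinear, their follower shares converge to independent Bernoulli$(1/i)$ variables. Zipf's law then holds in expectation, although each top CC is followed by almost everyone or by almost no one. The two exponents coincide in the limit where the fraction of users active per timestep goes to zero. For a fixed fraction, a gap remains.

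## 1 Introduction

The income of a content creator (CC) depends on the size of their audience, and this audience is largely built through a recommender system (RS). Since most RSs favour accounts that are already popular, an early accident can matter as much as talent. CCs and platforms therefore have good reason to ask which of the two decides who reaches the top.

Pagan et al. [2] proposed a model in which this question can be made precise. CCs are ordered by quality, and a user follows a recommended CC only if it beats all their current followees. Under uniform random (UR) recommendations, expected follower counts obey Zipf's law, and simulations indicate that this is robust to preferential attachment (PA). Ionescu, Pagan and Hannák [1] pointed out that such ex-ante fairness need not hold ex-post. They analysed ExtremePA, which recommends only the most followed CCs, and found a limiting probability $1/n!$ of a fair outcome among $n$ CCs. They concluded that exploration buys fairness for the best CCs at the price of slower absorption.

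Two questions remain. First, for popularity-based RSs that do explore, the ex-post guarantee of [1] covers only the best CC, whom everybody eventually follows. The evidence for the second best CC is already numerical [1,3,4]. Second, the limits in [1] keep $n$ fixed. When $n$ is large, a future influencer must grow from a share $1/n$ of the $m$ users to a constant share, and errors can be amplified all along the way.

This paper addresses both questions for the RSs with popularity bias $\alpha\ge0$, which interpolate between UR ($\alpha=0$), PA ($\alpha=1$) and ExtremePA ($\alpha\to\infty$). For $n\to\infty$, $n\le m\le n^{O(1)}$, any fixed $\delta>0$ and any fixed number of top CCs, we prove the following.

| Bias | Audience | Outcome for the top CCs |
|---|---|---|
| $\alpha<1$ | any | fair with high probability (Theorem 1) |
| $\alpha=1$ | $m/n\to\infty$ | fair with high probability (Theorem 2) |
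| $\alpha=1$ | $m=O(n)$ | unfair with probability bounded away from $0$ (Theorem 2) |
| $\alpha>1$ | $m\ge n^{\min(2\alpha-1,3)+\delta}$ | fair and absorbed in $O(\log n)$ timesteps, with high probability (Theorem 3) |
| $\alpha>1$ | $m\le n^{\gamma-\delta}$ | independent all-or-nothing lotteries (Theorem 4) |

In the setting of [1], where every user is active at every timestep,
$$\gamma=1+\frac{4(\alpha-1)}{\alpha+\sqrt{\alpha^2+8}}.$$
If users are active less often, $\gamma$ increases towards $\min(2\alpha-1,3)$.

The last row is our main result. In that regime, the expected share of the $i$-th best CC tends to $1/i$, exactly as under UR. Yet the $k$ best CCs are all ranked fairly with probability at most $1/k!+o(1)$. Thus, the same ex-ante law describes both a meritocracy and a lottery, and exploration alone does not rule out the latter.

## 2 Related Work

*Networks.* In growing networks, linear PA [6] separates a sublinear regime from a superlinear one in which a single node condenses [7]. A similar transition occurs for balls and bins with feedback [8]. There, a lead of the order of the square root of the load is decisive [9], and dominance persists when balls arrive in batches [10]. Competition between two bins of unequal fitness is studied in [11]. We borrow the square-root criterion from this literature. Our setting differs because the number of competitors grows, and because quality acts only through the users that better CCs have already captured. This effect is initially of order $1/n$, so it has to race against the noise. Within the quality-based model, Xu et al. [5] compare the inequality of expected degrees under quality-based and popularity-based linking.

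*Fairness.* The distinction between ex-ante and ex-post evaluation goes back to welfare economics [12], and experiments show that social influence makes success less predictable [13]. The works closest to ours are [1], whose fairness notion we use, and its sequel [3], from which we take the exponent $\alpha$. They study the absorbing Markov chain, analyse the extreme RSs, and assess the fairness of the others by simulation. We obtain limit theorems for finite $\alpha\ge0$. The law that appears in Theorem 4 is that of the records of a random permutation [14].

*Recommender Systems.* Jaoua et al. [4] design interventions for the same model. They guarantee fairness at absorption with a multiple of $n!$ users, and after two timesteps with a multiple of $n(n-1)$ users. We instead ask when an unmodified popularity-based RS is fair to the top CCs at absorption.

## 3 Model

There are $m$ users and $n$ creators $CC_1,\dots,CC_n$, listed from best to worst. The network starts empty. A user who is shown $CC_i$ follows them iff they follow none of $CC_1,\dots,CC_i$. We write $\overline k=\{1,\dots,k\}$.

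Let $a_i(t)$ be the number of followers of $CC_i$ at time $t$, and put $X_i=1+a_i$. Let $S_i(t)$ be the fraction of users who follow none of $CC_1,\dots,CC_i$. Then
$$S_1\ge\dots\ge S_n,\qquad 1-S_i\le\frac1m\sum_{l\le i}X_l .\tag{1}$$

### 3.1 Recommendation Function

Fix a *popularity bias* $\alpha\ge0$ and an *activity rate* $\varepsilon\in(0,1]$. Between times $t$ and $t+1$, each user is independently shown $CC_i$ with probability
$$\pi_i(t)=\varepsilon\,\frac{X_i(t)^\alpha}{Z(t)},\qquad Z=\sum_jX_j^\alpha,$$
and is shown nothing with probability $1-\varepsilon$. The setting of [1,3] is $\varepsilon=1$, and all four theorems cover it.

Put $Q_i=\sum_{l\le i}\pi_l$ and $h=\varepsilon m/Z$. Given the history $\mathcal F_t$, the increment of $X_i$ is $\mathrm{Bin}(mS_i,\pi_i)$, with mean $hS_iX_i^\alpha$. Note that $h(t)$ is nonincreasing. As in [1], the chain is almost surely absorbed, and this happens when all users follow $CC_1$.

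Throughout, $n\to\infty$ and $n\le m\le n^{O(1)}$. "With high probability" (w.h.p.) means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change between lines. We set
$$\nu=\mathbb E X_i(1)=1+\varepsilon m/n.$$
W.h.p. $\sum_iX_i(1)\ge n\nu/2$. For $\alpha\ge1$, Jensen's inequality then gives
$$h(t)\le2^\alpha\nu^{1-\alpha}\quad\text{for all }t\ge1.\tag{2}$$

### 3.2 Metrics of Interest

Following [1], the outcome is *ex-post $CC_i$-fair* if fewer than $i$ CCs end with more followers than $CC_i$. We distinguish two opposite limiting behaviours.

- The process is *meritocratic* if there is $c>0$ such that, for each fixed $i$, w.h.p.
$$\frac ci\le\frac{a_i(\infty)}m\le\frac1i+o(1)\qquad\text{and}\qquad a_i(\infty)-\max_{j>i}a_j(\infty)\ge\frac{cm}{i^2}.$$
In particular, for each fixed $k$ the outcome is w.h.p. $CC_i$-fair for all $i\le k$.

- The process is a *lottery* if, for each fixed $k$, the vector $(a_i(\infty)/m)_{i\le k}$ converges in law to $(I_i)_{i\le k}$, where the $I_i$ are independent and $\mathbb P(I_i=1)=1-\mathbb P(I_i=0)=1/i$.

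## 4 Results

Subsection 4.1 bounds the random fluctuations of the process. Subsection 4.2 treats $\alpha\le1$. Subsections 4.3 and 4.4 treat $\alpha>1$, for large and for small audiences respectively. Each opens with a summary and a take-away.

### 4.1 Controlling the Noise

*Summary.* Lemma 1 bounds additive errors and Lemma 2 bounds relative errors. Both hold uniformly in time.

*Take-away.* Once a CC has $Y$ followers, all their future randomness amounts to a relative perturbation of order $Y^{-1/2}$. Fairness depends on how strongly the RS amplifies it.

We use Freedman's inequality [15]. If a martingale $M$ has increments bounded by $b$ and predictable quadratic variation $V$, then
$$\mathbb P\big(\exists t:\ |M_t-M_0|\ge x,\ V_t\le v\big)\le2\exp\Big(-\frac{x^2}{2(v+bx)}\Big).$$
We always apply it by revealing the recommendations of a timestep one user at a time. Define
$$\Pi_i(t)=\prod_{s<t}(1-Q_i(s)),\qquad w_i(t)=\sum_{s<t}\Pi_i(s)\pi_i(s),$$
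and note that $\sum_s\Pi_i(s)Q_i(s)\le1$.

**Lemma 1.** *W.h.p. the following hold for all $i$ and $t$.*

*(a) Let $B(t)$ be one of*
$$a_i(t),\qquad m(1-S_i(t)),\qquad\sum_{1\le s<t}\frac{X_i(s+1)-X_i(s)}{X_i(s)^\alpha},$$
*and let $\bar B(t)$ be its compensator, which is respectively*
$$\sum_{s<t}mS_i(s)\pi_i(s),\qquad\sum_{s<t}mS_i(s)Q_i(s),\qquad\sum_{1\le s<t}h(s)S_i(s).$$
*Then $\bar B\le4m$ and $|B-\bar B|\le C\big(\sqrt{\bar B\log m}+\log m\big)$.*

*(b) Uniformly, $S_i(t)=\Pi_i(t)+o(1)$ and $X_i(t)/m=w_i(t)+o(1)$.*

*Proof.* (a) The martingale $B-\bar B$ has increments at most $1$ and variation at most $\bar B$. Apply Freedman's inequality with $v$ ranging over the powers of two up to $16m$, and take a union bound over $v$ and $i$. This gives the estimate while $\bar B\le8m$. Since $B\le m$, the compensator cannot cross $4m$.

(b) The difference $S_i-\Pi_i$ is multiplied by $1-Q_i$ at each step and then receives the increment of $(\bar B-B)/m$, where $B=m(1-S_i)$. Summation by parts gives $|S_i-\Pi_i|\le2\sup|B-\bar B|/m\le m^{-1/3}$. Up to the first time that $\Pi_i<m^{-1/4}$, we have $\sum_s\pi_i(s)\le\sum_sQ_i(s)\le1+\log m$. So (a) gives $a_i/m=w_i+o(1)$ up to that time. Afterwards, both sides grow by at most $2m^{-1/4}$. ∎

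Let $Y$ be $X_i$ or $\sum_{l\le i}X_l$, and let $s$ be a finite stopping time. The *trend* of $Y$ from time $s$ is given by
$$g(s)=Y(s),\qquad g(t+1)=g(t)\,\frac{\mathbb E[Y(t+1)\mid\mathcal F_t]}{Y(t)}.$$
For $Y=X_i$, we write $g_i$. Its growth factor is $1+hS_iX_i^{\alpha-1}$.

**Lemma 2.** *For every $x>0$,*
$$\mathbb P\Big(\exists t\ge s:\ \Big|\frac{Y(t)}{g(t)}-1\Big|\ge x\ \Big|\ \mathcal F_s\Big)\le2\exp\Big(-\frac{x^2\,Y(s)}{4(1+x)}\Big).$$
*If $s=0$, one may replace $Y(s)$ on the right by $\mathbb EY(1)/2$.*

*Proof.* The ratio $M=Y/g$ is a martingale, and each user changes it by at most $1/g(s+1)$. Its variation in step $t$ is at most
$$M(t)\,\frac{g(t+1)-g(t)}{g(t+1)^2}\le M(t)\Big(\frac1{g(t)}-\frac1{g(t+1)}\Big).$$
Up to the first time that $|M-1|\ge x$, these terms sum to at most $(1+x)/g(s)$. If $s=0$, the first term is at most $1/g(1)$, so the sum is also at most $2(1+x)/g(1)$. Apply Freedman's inequality. ∎

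### 4.2 Sublinear and Linear Popularity Bias

*Summary.* Lemma 3 gives a criterion for meritocracy. Theorem 1 verifies it for $\alpha<1$. Theorem 2 shows that PA is meritocratic iff $m/n\to\infty$.

*Take-away.* A sublinear RS forgets early luck. PA preserves it, so the first round of recommendations must already be accurate.

**Lemma 3.** *Suppose there are constants $c,C$ such that, for each fixed $i$, w.h.p. and uniformly in $j$ and $t$:*

- *(A) $X_j(t)\le X_i(t)+o(m)$ for $j>i$;*
- *(B) $\pi_j(t)\le CX_j(t)/m+o(1)$;*
- *(C) $a_i(\infty)\ge cm/i$.*

*Then the process is meritocratic.*

*Proof.* By Lemma 1(b), we may work with $w$. Fix $\eta\in(0,1)$ and let $\sigma_j$ be the first time that $w_j\ge\eta$. If there is no such time, the two bounds below are trivial. Otherwise, (B) gives $w_j(\sigma_j)\le(C+2)\eta$. From time $\sigma_j$ on, the increments satisfy $\Delta w_j\le(C+1)w_j$, and (A) gives $\pi_i\ge(1-o(1))\pi_j$ for each fixed $i<j$.

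For fixed $j$, it follows that $\pi_j\le(1+o(1))Q_j/j$ from time $\sigma_j$ on. Hence $w_j(\infty)\le1/j+O(\eta)+o(1)$.

Now fix $i$ and take any $j>i$. Since $1-Q_i\ge(1-Q_j)(1+\pi_j)$, we have $\Pi_i\ge(1+w_j)\Pi_j$. From time $\sigma_j$ on, therefore,
$$\Delta w_i\ge(1-o(1))(1+w_j)\Delta w_j\ge(1-o(1))\Big(\Delta w_j+\frac{\Delta(w_j^2)}{C+3}\Big).$$
Summing gives, uniformly in $j$,
$$w_i(\infty)\ge w_j(\infty)+\frac{w_j(\infty)^2}{C+3}-O(\eta)-o(1).$$
Let $\eta\to0$. Either $w_j(\infty)\le w_i(\infty)/2$, or the gap is at least $w_i(\infty)^2/(4C+12)-o(1)$. In both cases (C) finishes the proof. ∎

**Theorem 1.** *If $0\le\alpha<1$, the process is meritocratic.*

*Proof.* Put $p=1-\alpha$. By Lemma 1, $\max_iX_i(1)\le C\nu\log m\le m^{1-c}$. So $Z(1)\ge(n\nu/2)(C\nu\log m)^{-p}$, and $h(t)\le m^{p-c}$ for $t\ge1$. Thus all $\pi_j$ are $o(1)$, which is (B).

Let $B$ be the third process in Lemma 1(a). Up to and including the first time that $\bar B>2m^p/p$, we have $|B-\bar B|\le m^{p-c}$, and hence $\Delta B\le3m^{p-c}$. Comparing $B$ with $\int x^{-\alpha}dx$ gives
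$$0\le B(t)-\frac{X_i(t)^p-X_i(1)^p}{p}\le\sum_{1\le s<t}\Delta B(s)\Big(1-\frac{X_i(s)^\alpha}{X_i(s+1)^\alpha}\Big)\le3m^{p-c}\log(m+1).$$
Therefore
$$X_i(t)^p=p\sum_{1\le s<t}h(s)S_i(s)+o(m^p).\tag{3}$$
As $X_i\le m+1$, the compensator never exceeds $2m^p/p$, so (3) holds uniformly for all $i$ and $t$.

Now (A) follows from (1) and (3). At the first time that $S_i<1/2$, some $l\le i$ has $X_l\ge m/(2i)$, and (3) gives $X_i^p\ge X_l^p/2-o(m^p)$. This is (C). ∎

**Theorem 2.** *Let $\alpha=1$. If $m/n\to\infty$, the process is meritocratic. If $m=O(n)$, the probability that the outcome is not $CC_2$-fair is bounded away from zero.*

*Proof.* Take trends from time $0$ or from time $1$. For $l<i$, (1) gives
$$\log\frac{1+hS_l}{1+hS_i}\le h(1-S_i)\le Q_i.$$
Fix $\theta\in(0,1)$ and let $t$ be the first time that $S_i<\theta$. By Lemma 1(b),
$$\frac{g_l(t)}{g_i(t)}\le\frac{e}{\Pi_i(t-1)}\cdot\frac{g_l(1)}{g_i(1)}\le\frac3\theta\cdot\frac{g_l(1)}{g_i(1)}.\tag{4}$$

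Suppose $\nu\to\infty$, and take trends from time $0$. Then $g_1\ge\dots\ge g_n$, with equality at time $1$. By Lemma 2, w.h.p. $X_i=(1+o(1))g_i$ at all times, for each fixed $i$. So (4) with $\theta=1/2$ gives (C), as in Theorem 1, while (2) gives (B). We also obtain (A) for $j\le K$, where $K$ is any constant.

To handle larger $j$, note that the trend of $\sum_{l\le j}X_l$ is at least $jg_j$. By Lemma 2, outside an event of probability
$$\sum_j\big(2e^{-\nu\sqrt j/16}+2e^{-\nu j/48}\big)=o(1),$$
we have $X_j\le(1+\sqrt j)g_j$ and $\sum_{l\le j}X_l\ge jg_j/2$ for all $j$ and all times. Then $\pi_j\le4Q_j/\sqrt j$, so $w_j(\infty)\le4/\sqrt K$ for $j>K$. Since $K$ is arbitrary, (A) follows.

Now suppose $m=O(n)$, and let $K$ be a large constant. By Poisson approximation, the event $\{X_1(1)=X_2(1)=1,\ X_3(1)\ge K\}$ has probability bounded away from zero. Condition on it and take trends from time $1$. By Lemma 2, with probability at least $1/2$ we have $X_1\le20g_1$, $X_2\le20g_2$ and $X_3\ge g_3/2$ forever. At the first time that $S_3<1/10$, (4) gives $X_1,X_2\le1200X_3/K\le X_3/10$. Hence $X_3\ge3m/4$ by (1), while $a_2(\infty)\le m/5$. Both $CC_1$ and $CC_3$ finish ahead of $CC_2$. ∎

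### 4.3 Superlinear Bias with a Large Audience

*Summary.* From now on $\alpha>1$. We compare the CCs with a fictitious one whom nobody blocks. Lemma 4 relates the amplification $\Lambda$ of early noise to the accumulated advantage $D$ of one quality rank. Theorem 3 shows that quality wins this race when $m$ is large.

*Take-away.* Speed and fairness for the top CCs are compatible. UR needs order $n\log m$ timesteps for everyone to find $CC_1$. With enough users, a superlinear RS needs only $O(\log n)$, is meritocratic, and obeys Zipf's law up to constants on all ranks.

For $0\le\varepsilon\le1$, let $R_\varepsilon$ be the larger root of $(R-1)(R-\alpha+1)=\varepsilon(\alpha+1)$, and define
$$\gamma_\varepsilon=1+\frac{2(\alpha-1)}{R_\varepsilon}=1+\frac{4(\alpha-1)}{\alpha+\sqrt{(\alpha-2)^2+4\varepsilon(\alpha+1)}}.$$
For $\varepsilon>0$ we have $\max(1,\alpha-1)<R_\varepsilon<\alpha+1$, and so $1<\gamma_\varepsilon<\gamma_0=\min(2\alpha-1,3)$.

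We measure a ratio $\rho>0$ by $u(\rho)=\rho^{1-\alpha}-1$. For $q\in[0,1)$ and $\theta\ge0$,
$$0<\rho'\le(1-q)\rho+q\theta\rho^\alpha\quad\Longrightarrow\quad u(\rho')\ge u(\rho)+(\alpha-1)q\,\big(u(\rho)+1-\theta\big).\tag{5}$$
Indeed, $\rho'\le\rho(1-z)$ with $z=q(1-\theta\rho^{\alpha-1})<1$, and $(1-z)^{1-\alpha}\ge1+(\alpha-1)z$.

In the rest of this subsection, assume $\nu\ge(\log n)^{3/2}$ and put $\kappa=6\sqrt{(\log n)/\nu}=o(1)$. By Lemma 2, w.h.p. $|X_i/g_i-1|\le\kappa$ for all $i$ and $t$, with trends from time $0$. We work on this event and that of Lemma 1. Define
$$z_i^\pm(1)=(1\pm\kappa)\nu,\qquad z_i^\pm(t+1)=z_i^\pm(t)+h(t)S_i(t)z_i^\pm(t)^\alpha,$$
$$x_1=(1+\kappa)\nu,\qquad x_{t+1}=x_t+h(t)x_t^\alpha.$$
By induction, $z_i^-\le(1-\kappa)g_i\le X_i\le(1+\kappa)g_i\le z_i^+$ and $z_n^+\le\dots\le z_1^+\le x$. Put
$$v_t=h(t)x_t^{\alpha-1},\qquad q_t=\frac{v_t}{1+v_t},\qquad\lambda_t=1+(\alpha-1)q_t,\qquad\Lambda_t=\prod_{1\le s<t}\lambda_s .$$
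Note that $\lambda_t\le\min\{\alpha,(1+v_t)^{\alpha-1}\}$.

Let $E_i=\log(z_i^+/z_i^-)$. In logarithmic coordinates, the derivative of $f(z)=z+hS_iz^\alpha$ is $1+(\alpha-1)(1-z/f(z))$, which increases with $z$. Hence
$$\frac{E_i(t+1)}{E_i(t)}\le\min\Big\{\lambda_t,\Big(\frac{z_i^+(t+1)}{z_i^+(t)}\Big)^{\alpha-1}\Big\},\qquad E_i(t)\le3\kappa\Lambda_t.\tag{6}$$
Moreover,
$$E_i(s)\le1\text{ for all }i\text{ and }1\le s<t\quad\Longrightarrow\quad X_j(t)\le Cm/j\text{ for all }j.\tag{7}$$
To see this, note that before time $t$ we have $X_j\le eX_i$ for $i<j$, so $\pi_j\le e^\alpha Q_j/j$. By Lemma 1(a), the compensator of $a_j$ is then at most $4e^\alpha m/j$. The bound follows because $\log m=o(m/n)$.

Fix $R\in(R_\varepsilon,\alpha+1]$ and put $y_*=1/(R-\alpha+1)\ge1/2$. Fix $\eta\in(0,1/(8\alpha))$ so small that
$$\varepsilon(\alpha+1)(1-3\eta)^{-\alpha-1}\le(R-1)/y_*.$$
Define
$$D_1=\max(y_*,1/\varepsilon)\,\frac{x_1}m,\qquad D_{t+1}=\lambda_tD_t+q_t\frac{x_t}m,\qquad y_t=\frac{mD_t}{x_t}.$$
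Thus $1/n\le D_1\le C/n$, and $D_t/\Lambda_t$ is nondecreasing. Let $T$ be the first $t\ge1$ with $\kappa\Lambda_t>\eta$ or $D_t>\eta$.

**Lemma 4.** *If $\nu\ge(\log n)^{3/2}$, then w.h.p.:*

- *(a) $X_i(t)\ge(1-2\kappa\Lambda_t-iD_t)x_t$ for all $i$ and $t\ge1$;*
- *(b) $y_*\le y_t\le C$ for $1\le t\le T$;*
- *(c) $c\le v_t\le C$ and $D_{t+1}/D_t\le\lambda_t^{R/(\alpha-1)}\le C$ for $1\le t<T$.*

*Proof.* **Part (a).** Both ratios $\rho=z_i^\pm/x$ satisfy $\rho_{t+1}=(1-q_t)\rho_t+q_tS_i(t)\rho_t^\alpha$. By (1),
$$1-\rho_{t+1}\le\lambda_t(1-\rho_t)+q_t\,ix_t/m.$$
Since $1-\rho_1\le2\kappa$, (a) follows by induction.

**Lower bound on $y$.** For $t<T$, (a) and $nD_t\ge1$ give
$$\frac{Z(t)}{x_t^\alpha}\ge\int_1^{n+1}(1-2\eta-rD_t)_+^\alpha\,dr\ge\frac{(1-3\eta)^{\alpha+1}}{(\alpha+1)D_t}.$$
Writing $v_*=R-1\le\alpha$, we obtain
$$v_t\le v_*\,y_t/y_*,\qquad y_{t+1}=\frac{y_t(1+\alpha v_t)+v_t}{(1+v_t)^2}.\tag{8}$$
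Suppose $y_t\ge y_*$. If $v_t\le v_*$, then $y_{t+1}/y_*\ge(1+(v_*+2)v_t)/(1+v_t)^2\ge1$. If $v_t>v_*$, we use $y_t/y_*\ge v_t/v_*$ to get
$$(1+v_t)^2\Big(\frac{y_{t+1}}{y_*}-1\Big)\ge\frac{(v_t-v_*)\big(1+(\alpha-v_*)v_t\big)}{v_*}\ge0.$$
So $y_t\ge y_*$ for $t\le T$. Consequently,
$$D_{t+1}/D_t=\lambda_t+q_t/y_t\le1+Rq_t\le\lambda_t^{R/(\alpha-1)}.$$

**Lower bound on $v$.** For $t\le T$, (6) and (7) give $X_j\le\min(x_t,Cm/j)$. So $Z(t)\le Cmx_t^{\alpha-1}$ and $v_t\ge c$. In particular, $T=O(\log n)$.

**Upper bounds.** Suppose $s<T$ and $jD_s\le1/4$. Then $X_l(s)\ge x_s/2$ for $l\le j$, and $S_j(s)\ge1-jD_s/y_s\ge1/2$. So the compensator of $m(1-S_j)$ is at least half the sum of those of $a_1,\dots,a_j$. Since $\log m=o(x_s)$, Lemma 1(a) yields $1-S_j(s)\ge cjx_s/m$.

Put $u_j=u(z_j^+/x)$. By (5),
$$u_j(s+1)\ge\lambda_su_j(s)+(\alpha-1)q_s(1-S_j(s)).$$
If $2\le s\le T$ and $jD_{s-1}\le1/4$, it follows that
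$$u_j(s)\ge cj(D_s-\Lambda_sD_1)\ge c'jD_s.$$
The last step uses $D_s-\Lambda_sD_1\ge\Lambda_sq_1x_1/(\lambda_1m)\ge c\Lambda_sD_1$.

We claim that, for all $j\le n$ and $t\le T$,
$$z_j^+(t)/x_t\le C(jD_t)^{-1/R}.\tag{9}$$
This is trivial if $jD_t\le1/4$. If $jD_1\le1/4<jD_t$, let $s$ be the first time that $jD_s>1/4$. Then $u_j(s)\ge c$ and $jD_s\le C$, so
$$u_j(t)\ge c\Lambda_t/\Lambda_s\ge c(D_t/D_s)^{(\alpha-1)/R}\ge c'(jD_t)^{(\alpha-1)/R},$$
which gives (9). If $jD_1>1/4$, use the bound for $j'=\lfloor1/(4D_1)\rfloor\ge cj$ together with $z_j^+\le z_{j'}^+$.

Finally, take $K\ge2$. For $j\le Km/x_t$, use $(X_j/x_t)^\alpha\le z_j^+/x_t$ and (9). For larger $j$, use (7). Since $R>1$,
$$\frac\varepsilon{v_t}=\frac{x_t}m\sum_j\Big(\frac{X_j(t)}{x_t}\Big)^\alpha\le C\big(Ky_t^{-1/R}+K^{1-\alpha}\big),$$
with $C$ independent of $K$. So there is a constant $y^*$ such that $y_t\ge y^*$ implies $v_t\ge R-1\ge\alpha-2+1/y_t$. By (8), we then have $y_{t+1}\le y_t$. Otherwise $y_{t+1}\le\alpha y^*+1$. Thus $y_t\le C$, and (8) gives $v_t\le C$. ∎

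**Theorem 3.** *Let $\alpha>1$ and $m\ge n^{\min(2\alpha-1,3)+\delta}$ for some $\delta>0$. Then the process is meritocratic. Moreover, w.h.p. it is absorbed within $C\log n$ timesteps and $cm/i\le a_i(\infty)\le Cm/i$ for all $i\le n$.*

*Proof.* Lemma 4 gives $D_T\le C$ and $x_T\le Cm$. Hence
$$\Lambda_T\le\min\{D_T/D_1,\ (x_T/x_1)^{\alpha-1}\}\le Cn^{\min(1,\alpha-1)}.$$
So $\kappa\Lambda_T=o(1)$, and therefore $D_T>\eta$.

We claim $X_i(T)\ge cm/i$ for all $i$. If $iD_1>1/4$, this already holds at time $1$. Otherwise, let $s$ be the last time before $T$ with $iD_s\le1/4$. Then $D_{s+1}\ge\eta/i$, so $X_i(s)\ge x_s/2\ge cmD_s\ge c'm/i$.

Next, (6) gives $E_i=o(1)$ uniformly up to time $T$. Let $t>T$ and suppose all $E_i\le1$ before time $t$. Then $E_i(t)\le\alpha$, and (7) gives $z_i^+(t)\le e^\alpha Cm/i\le C'z_i^+(T)$. By (6), $E_i(t)\le C''E_i(T)=o(1)$, with $C''$ independent of $i$ and $t$. By induction this holds at all times. We obtain (A), (C) and the two-sided bound on $a_i(\infty)$.

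For $1\le t<T$ we have $\pi_j\le v_tX_j/m$. For $t\ge T$ we have $cm^\alpha\le Z\le Cm^\alpha$. This gives (B), so Lemma 3 applies. It also gives $\pi_1\ge c$ for $t\ge T$, so w.h.p. $\Pi_1(t)\le m^{-2}$ at $t=\lceil C\log n\rceil$. Since $S_1/\Pi_1$ is a martingale of mean one, $\mathbb P(S_1(t)\ge1/m,\ \Pi_1(t)\le m^{-2})\le1/m$. The chain is therefore absorbed by then w.h.p. ∎

### 4.4 Superlinear Bias with a Small Audience

*Summary.* Lemma 5 shows that, among the $j$ best CCs, a uniformly random one takes a small early lead. Theorem 4 shows that this leader captures almost every user. Corollaries 1 and 2 give the consequences for fairness.

*Take-away.* Under UR, a single user follows $CC_i$ with probability $1/i$, independently over $i$ [14], and averaging over users makes the outcome fair. In the lottery regime, the whole population behaves like one such user. Expected shares cannot tell these two situations apart.

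We first record how Lemma 2 applies to a lead. Suppose that, at a stopping time $s$, we have $X_\ell-X_i\ge L\sqrt{X_\ell}$ for fewer than $k$ rivals $i$, where $L\ge1$. Put $d=L\sqrt{X_\ell(s)}/4$. Let $G_\ell$ and $G_i$ be the constant multiples of the trends from time $s$ with $G_\ell(s)=X_\ell(s)-d$ and $G_i(s)=X_i(s)+d$. Let $\rho=\max_iG_i/G_\ell$, the maximum being over rivals. With conditional probability at least $1-2ke^{-L/80}$, at all times from $s$ on,
$$G_\ell\le X_\ell\le2G_\ell,\qquad X_i\le\rho X_\ell,\qquad\text{where }\ \rho(s)\le1-\frac{L}{2\sqrt{X_\ell(s)}}.\tag{10}$$

**Lemma 5.** *Let $\alpha>1$ and $m=o(n^3)$. Fix $k$, $L$ and $\omega>0$. There are a constant $K$, stopping times $\tau_j\ge1$ and $\mathcal F_{\tau_j}$-measurable leaders $\ell_j\in\overline j$, for $j\le k$, such that for large $n$:*

- *(a) with probability at least $1-\omega$, for every $j$, at time $\tau_j$ we have $X_{\ell_j}\le K\nu$ and $X_{\ell_j}-X_i\ge L\sqrt{X_{\ell_j}}$ for all $i\in\overline j\setminus\{\ell_j\}$;*
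- *(b) the law of $(\mathbf 1\{\ell_j=j\})_{j\le k}$ is within total variation distance $\omega$ of that of $(I_j)_{j\le k}$.*

*Proof.* We let $\ell_j$ be the most followed CC in $\overline j$ at time $\tau_j$. Ties are broken by a uniformly random order drawn at time $0$. It suffices to treat the following two ranges separately.

**Case $m\ge n^{3/2}$.** We take all $\tau_j$ equal to a large constant. Consider the deterministic recursion in which $X_i$ grows by exactly $m\Pi_i\pi_i$ at each step. At a fixed time $t\ge1$, its coordinates lie between $\nu$ and $C_t\nu$. By Lemma 1 and induction on $t$, w.h.p. the true $X_i(t)$ differ from them by $o(\nu)$, uniformly in $i$. Along subsequences, we may thus assume that $v_t$ and $x_t/\nu$ converge in probability to constants $\bar v_t$ and $\bar x_t$. As $T\to\infty$, Lemma 4 gives $c\le\bar v_t\le C$.

Let $\tilde x_t$ solve the recursion for $x_t$ from $\tilde x_1=\nu$, and put $\xi_i(t)=(X_i(t)-\tilde x_t)/\sqrt\nu$ for $i\le k$. The $\xi_i(1)$ converge to independent standard Gaussians. For fixed $t$ we have $1-S_i=O(1/n)$, which shifts $\xi_i$ by $O(\sqrt\nu/n)=o(1)$. Therefore
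$$\xi_i(t+1)=(1+\alpha\bar v_t)\xi_i(t)+\zeta_i(t)+o_{\mathbb P}(1),$$
where $\sqrt\nu\,\zeta_i(t)$ is the centred increment of $X_i$. Given $\mathcal F_t$, the vector $\zeta(t)$ is a sum of independent terms of size $O(\nu^{-1/2})$. Its variances tend to $\bar v_t\bar x_t$ and its covariances are $O(1/n)$.

By the central limit theorem and induction, the $\xi_i(t)$ converge to i.i.d. centred Gaussians with standard deviation at least $\prod_{1\le s<t}(1+\alpha\bar v_s)\ge\bar x_t$. Each difference $(X_i(t)-X_l(t))/\sqrt{x_t}$ thus has a Gaussian limit of variance at least $\bar x_t\ge(1+c)^{t-1}$. Taking $t$ large gives (a). The limiting order is uniform, and the records of a uniform permutation have the law $(I_j)$, which gives (b).

**Case $m\le n^{3/2}$.** Let $\tau_j$ be the first $t\ge1$ with $\max_{i\le j}X_i>K_0\nu$, for a constant $K_0$ chosen below.

*Overshoots.* While at most $k$ given counts are $O(\nu)$, their expected increase in one step is $O(\nu)$, by (2). Reveal the users one by one. After a level $O(\nu)$ is crossed, the remaining users of that step add $O(\nu)$ in expectation. So the overshoot is $O_{\mathbb P}(\nu)$. This provides $K$ once $K_0$ is fixed.

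*Symmetry.* Let $\mathbb P_j$ be the modified process in which every recommendation of a CC in $\overline j$ raises that CC's count. As before, a user who receives such a recommendation no longer follows new CCs outside $\overline j$. Lemma 2, (2) and the overshoot bound also hold under $\mathbb P_j$.

The two processes can be coupled to agree until some user receives a second recommendation from $\overline j$. Lemma 1(a) and (2) give $\sum_{t<\tau_j}Q_j(t)\le C(\nu+\log m)/m$ w.h.p. Before time $\tau_j$, at most $jK_0\nu$ users have received a first such recommendation. So the conditional probabilities of a disagreement sum, w.h.p., to at most $C\nu(\nu+\log m)/m=o(1)$. The processes therefore agree up to time $\tau_j$ w.h.p.

Under $\mathbb P_j$, the law of the counts is invariant under permutations of $\overline j$. These permutations do not change $(\mathbf 1\{\ell_l=l\})_{l>j}$. So $\ell_j$ is uniform and independent of this vector. Since $\tau_l\le\tau_j$ for $l>j$, the same holds in the true process up to an error $o(1)$. Applying this for each $j$ proves (b).

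*Separation.* Work under $\mathbb P_j$. Fix a pair of CCs in $\overline j$, and let $Y$ and $\Delta$ be the sum and difference of their counts. Call the pair *separated* if $|\Delta|\ge L'\sqrt Y$, where $L'\ge2L$ is a large constant. A *trial* starts at a time when $Y=y$ and ends at the first time that $Y\ge2y$. It *fails* if it ends and the pair was not separated at any of its times, endpoints included. We show that, if $y\ge y_0(L')$, the conditional probability of failure is at most $1-c(L')$.

In each step, first reveal the number $N$ of recommendations that go to the pair. Then allocate them with successive independent uniform variables, giving each to the first member if its variable is at most the appropriate probability $p$. Until separation,
$$|2p-1|\le\alpha|\Delta|/Y\le\alpha L'/\sqrt y\le1/2.$$

Let $\mathcal B$ be the event that a step with $N\ge y$ begins during the trial and before separation. After this step $Y\le3N$, and $\Delta$ has changed by $2\,\mathrm{Bin}(N,p)-N$. By the Berry–Esseen theorem, the pair is then separated with conditional probability at least $c_1(L')>0$.

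Next, let $W$ be the $\pm1$ walk built from the same uniform variables with $2p-1=-\alpha L'/\sqrt y$. By Donsker's theorem, the event $\mathcal G=\{W_r\ge3L'\sqrt y\text{ for all }y\le r\le2y\}$ has probability at least $c_2(L')>0$. A trial that fails outside $\mathcal B$ uses between $y$ and $2y$ variables. On $\mathcal G$, it would end with $\Delta\ge2L'\sqrt y\ge L'\sqrt Y$, a contradiction. Hence
$$\mathbb P_j(\text{failure})\le\min\{1-c_1\mathbb P_j(\mathcal B),\ 1-c_2+\mathbb P_j(\mathcal B)\}\le1-c_1c_2/2.$$

Run consecutive trials from the first $t\ge1$ with $Y\ge y_0$. The first $J$ all fail with probability at most $(1-c_1c_2/2)^J$. If the $J$-th ends, it does so with $Y=O_{\mathbb P}(\nu)$, by the overshoot bound. Choose $J$ and then $K_0$ large. With probability as close to one as we wish, every pair is then separated at some time no later than the first time its sum exceeds $K_0\nu$.

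Apply (10) at the first separation time of each pair, with $\ell$ its larger member and $i$ the other. Under $\mathbb P_j$, the growth factor of a trend is $1+hX^{\alpha-1}$, so $\rho$ is nonincreasing. Thus $X_\ell-X_i\ge(L'/2)\sqrt{X_\ell}$ at all later times, except with probability $4e^{-L'/80}$. At time $\tau_j$, every pair containing $\ell_j$ has a sum above $K_0\nu$. Together with the coupling, this proves (a). ∎

**Theorem 4.** *Let $\alpha>1$ and $m\le n^{\gamma_\varepsilon-\delta}$ for some $\delta>0$. Then the process is a lottery.*

*Proof.* Fix $k$, $L\ge1$ and $\omega$, and apply Lemma 5. Take $2\le j\le k$, and write $s=\tau_j$ and $\ell=\ell_j$. Assume Lemma 5(a), the high-probability events above, and (10) with rivals $\overline j\setminus\{\ell\}$. We will show that
$$a_j(\infty)/m=\mathbf 1\{\ell=j\}+o(1).\tag{11}$$
The assumptions hold for all $j$ with probability at least $1-\omega-2k^2e^{-L/80}-o(1)$. Since $a_1(\infty)=m$, the theorem then follows from Lemma 5(b) by letting $L\to\infty$ and $\omega\to0$.

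**Step 1: the lead is amplified unless blocking interferes.** Put
$$\hat v=hS_\ell X_\ell^{\alpha-1},\qquad\hat q=\frac{\hat v}{1+\hat v},\qquad\hat\lambda=1+(\alpha-1)\hat q,\qquad\hat\Lambda_t=\prod_{s\le r<t}\hat\lambda_r,$$
and $u_t=u(\rho(t))$. By (10), $u_s\ge c/\sqrt\nu$. While $S_\ell>0$,
$$\rho(t+1)\le\rho\,\frac{1+h(\rho X_\ell)^{\alpha-1}}{1+\hat v}=(1-\hat q)\rho+\hat q\rho^\alpha/S_\ell,$$
with the right side evaluated at time $t$. So (5) gives
$$u_{t+1}\ge u_t+(\alpha-1)\hat q_t\big(u_t+1-1/S_\ell(t)\big).\tag{12}$$

Let $b\in(0,1/10]$ be a constant chosen in Step 2, and let $t_1>s$ be the first time that $X_\ell>mn^{-2b}$. Consider the condition
$$X_\ell(t)/m\le n^{-b}u_t.\tag{13}$$
If it holds at a time $t<t_1$, then $\rho\le1$, so (1) gives $1/S_\ell-1\le2kn^{-b}u_t$. By (12), $u_{t+1}\ge\hat\lambda_t^{\,1-2kn^{-b}}u_t$. Also, $\hat\Lambda_t\le(G_\ell(t)/G_\ell(s))^{\alpha-1}\le n^{O(1)}$. Hence, if $t\le t_1$ and (13) holds on $[s,t)$, then
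$$u_t\ge u_s\hat\Lambda_t/2\ge c\hat\Lambda_t/\sqrt\nu.\tag{14}$$

**Step 2: blocking does not interfere.** We find a time $t_0\in[s,t_1)$ such that (13) holds on $[s,t_0)$ and
$$\hat\Lambda_{t_0}/\sqrt\nu\ge c(\log n)^{-3/4},\qquad X_\ell(t_0)\le2mn^{-4b},\qquad h(t_0)X_\ell(t_0)^{\alpha-1}\le C.\tag{15}$$
If $\nu<(\log n)^{3/2}$, take $t_0=s$ and $b=1/10$, and use (2).

Otherwise, apply Lemma 4 with $R$ so close to $R_\varepsilon$ that $\nu\le n^{2(\alpha-1)/R-\delta/2}$. Since $\Lambda_T\le\alpha\eta/\kappa\le\sqrt\nu$,
$$D_T\le D_1\Lambda_T^{R/(\alpha-1)}\le n^{-4b}$$
for some $b\in(0,1/10]$. So $T$ is triggered by $\kappa\Lambda_T>\eta$. We take $t_0=T$.

By Lemma 4(a), $X_\ell(t)\ge x_t/2$ for $t\le T$. As $(x_T/x_1)^{\alpha-1}\ge\Lambda_T\to\infty$ and $X_\ell(s)\le K\nu$, we have $s<T$ and $\Lambda_s\le C$. For $s\le t<T$, Lemma 4 and (1) give $\hat v_t=v_t(1-O(\kappa\Lambda_t+D_t))$. Both $\Lambda_t$ and $D_t$ grow at least geometrically, so these errors have a bounded sum. Thus $\hat\Lambda_t\ge c\Lambda_t$ for $s\le t\le T$. For such $t$,
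$$\frac{X_\ell(t)}m\le2D_t\le2\Lambda_t\frac{D_T}{\Lambda_T}\le Cn^{-4b}\sqrt{\log n}\ \frac{\hat\Lambda_t}{\sqrt\nu}.$$
So (14) at time $t$ implies (13) at time $t$, and both hold up to $T$ by induction. The three bounds in (15) follow from $\kappa\Lambda_T>\eta$, from $x_T\le2mD_T$, and from $h(T)x_T^{\alpha-1}\le v_{T-1}(1+v_{T-1})^{\alpha-1}$.

In both cases, for $t_0\le t<t_1$, (14) and (15) give $u_t\ge c(\log n)^{-3/4}$, which again implies (13). Hence (14) holds up to time $t_1$.

**Step 3: the lead becomes overwhelming.** Put $\phi_t=K_1+\log(G_\ell(t)/G_\ell(t_0))$ for $t\ge t_0$. Since $h$ is nonincreasing, (10) and (15) give $\hat v_t\le C(G_\ell(t)/G_\ell(t_0))^{\alpha-1}$. So $1+\log(1+\hat v_t)\le(\alpha-1)\phi_t$ if the constant $K_1$ is large. Therefore
$$\phi_{t+1}-\phi_t=\log(1+\hat v_t)\le\hat q_t\big(1+\log(1+\hat v_t)\big)\le(\hat\lambda_t-1)\phi_t.$$
It follows that $\hat\Lambda_{t_1}/\hat\Lambda_{t_0}\ge\phi_{t_1}/K_1$. This is at least $c\log n$, because $X_\ell$ grows by a factor of at least $n^{2b}/2$ between $t_0$ and $t_1$. By (14) and (15), $u_{t_1}\ge c(\log n)^{1/4}$, so $\rho(t_1)=o(1)$.

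**Step 4: the leader takes almost everyone.** Let $\theta=1/(1+u_{t_1})=o(1)$, and let $t_2$ be the first $t\ge t_1$ with $S_\ell<\theta$. It is finite because the chain is absorbed. By (12), $u$ is nondecreasing on $[t_1,t_2]$. So all rivals have $o(m)$ followers at time $t_2$, while all but $\theta m$ users follow one of $CC_1,\dots,CC_\ell$. Hence $a_\ell(t_2)=(1-o(1))m$. If $\ell<j$, then $CC_j$ can gain at most $mS_j(t_2)\le\theta m$ further followers. This proves (11). ∎

**Corollary 1.** *Under the assumptions of Theorem 4, $\mathbb E[a_i(\infty)]/m\to1/i$ for each fixed $i$. However, the outcome is $CC_i$-fair with probability at most $1/i+o(1)$. For fixed $k$, it is $CC_i$-fair for all $i\le k$ with probability at most $1/k!+o(1)$.*

*Proof.* The shares are bounded, so their expectations converge. Since $\sum_j1/j=\infty$, almost surely infinitely many $I_j$ equal one. So w.h.p. at least $i$ CCs end with more than $m/2$ followers, and then $CC_i$-fairness requires $a_i(\infty)>m/2$. Both bounds now follow from Theorem 4. ∎

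**Corollary 2.** *Let $m=n^{\beta+o(1)}\ge n$.*

- *(a) If $\beta=1$, the process is meritocratic for every $\alpha<1$ and a lottery for every $\alpha>1$.*
- *(b) Fix $\alpha>1$. If $\beta>\min(2\alpha-1,3)$, the process is meritocratic for every activity rate. If $\beta<\min(2\alpha-1,3)$, it is a lottery for every sufficiently small activity rate.*
- *(c) Fix any activity rate, for instance $\varepsilon=1$. If $\beta>3$, the process is meritocratic for every $\alpha\ge0$. If $\beta<3$, it is a lottery for every sufficiently large $\alpha$.*

*Proof.* Combine Theorems 1–4. For $\alpha>1$ we have $\gamma_\varepsilon>1$. Moreover, $\gamma_\varepsilon\to\min(2\alpha-1,3)$ as $\varepsilon\to0$, and $\gamma_\varepsilon\to3$ as $\alpha\to\infty$. ∎

## 5 Conclusion

We studied ex-post fairness for any fixed number of top CCs, with $n\to\infty$ CCs and $n\le m\le n^{O(1)}$ users. We found that (a) sublinear popularity bias is always meritocratic, (b) PA is meritocratic exactly when the number of users per CC diverges, and (c) superlinear bias requires polynomially many users per CC. With enough users, superlinear bias is both fast and fair to the top CCs. With too few, it produces an all-or-nothing lottery whose expected shares still follow Zipf's law.

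The exponent $\min(2\alpha-1,3)$ is sharp for guarantees that hold at every activity rate. For a fixed activity rate, including $\varepsilon=1$, we have not determined what happens between $n^{\gamma_\varepsilon}$ and $n^{\min(2\alpha-1,3)}$ users. Outside this window, the message for audits is clear: expected follower counts can look perfectly meritocratic while the realized ranking is decided by luck.
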